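\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{rem}{Remark}
\newtheorem{asmp}{Assumption}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\dotp}[1]{\langle #1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Real}{Re}
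\DeclareMathOperator{\Imag}{Im}
\allowdisplaybreaks

\begin{document}

\title{No Substitute for Independence -- The Worst-Case Complexity of
Constant-Step Block Fixed-Point Iterations under Stationary Ergodic Block Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hannah and Yin showed that ARock, an asynchronous block Krasnosel'ski\u{\i}--Mann iteration, solves a fixed-point problem with contraction factor $r$ in about $\kappa\ln(1/\eps)$ epochs, where $\kappa=1/(1-r^2)$, if the delays are moderate and the blocks are IID. They proposed looking for a block rule between IID and cyclic that keeps a good rate. We prove that no other stationary ergodic rule keeps their rate, even without delays. Fix such a rule on $m\geq2$ blocks, all of which it uses. If the rule is not IID, then for every constant step size there is a finite-dimensional linear contraction on which the iterates diverge exponentially with probability one. Hence its worst-case complexity, with the best constant step size, grows faster than $\kappa$.

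We then determine the size of the loss for rules generated by a finite irreducible probabilistic automaton. On affine contractions, each such rule that is not IID has worst-case complexity $\Theta(\kappa^{1+1/(2t)}\ln(1/\eps))$ as $\kappa\to\infty$, for some integer $t\geq1$ and with constants that depend on the rule. Every $t$ occurs. So in this class there are intermediate rules, and their exponents are exactly $3/2,\,5/4,\,7/6,\ldots$
\end{abstract}

\section{Introduction}

A block algorithm needs a rule for choosing the next block. Most of the theory draws the blocks independently, because a conditional expectation then turns a block update into a full one. Implementations often prefer a sweep, a shuffled sweep, or a random walk on a network. It is therefore useful to know whether independence is needed by the algorithm or only by its analysis.

Hannah and Yin \cite{HY} raise this issue in their study of ARock \cite{ARock}. They compute the sharp rate of the synchronous block Krasnosel'ski\u{\i}--Mann (KM) iteration on contractions, and prove that ARock asymptotically matches it. The requirement on the delays has since been relaxed from $o(\sqrt m)$ to $o(m)$, where $m$ is the number of blocks \cite{FJ}. Both analyses use independently drawn blocks. In \cite[Section 1.4.2]{HY}, the search for a rule between IID and cyclic with an adequate rate is left as future work. This paper studies how far that search can succeed.

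\subsection{Main argument}\label{ssec:main}

We fix the block rule and let the contraction factor approach $1$. The argument has three parts.
\begin{enumerate}
\item With IID blocks, the step size $1$ works for all contractions, and the complexity is linear in $\kappa$. This is known.
\item Among stationary ergodic rules, the existence of a constant step size that works for all contractions \emph{characterizes} independence. Any dependence between the block choices, however weak or distant in time, makes the iteration diverge on some linear contraction. The step size must then tend to $0$ as $\kappa$ grows, and the complexity becomes superlinear.
\item For finite-state rules and affine contractions, the step size that remains safe has order $\kappa^{-1/(2t)}$ for an integer $t$ attached to the rule. This identifies all possible exponents of $\kappa$.
\end{enumerate}

\subsection{The block KM algorithm}

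Let $\HH=\HH_1\times\cdots\times\HH_m$ be a product of real Hilbert spaces, and let $P_i$ be the orthogonal projection onto block $i\in[m]=\{1,\ldots,m\}$. Let $T:\HH\to\HH$ be $r$-Lipschitz with $0<r<1$, and let $x^*$ be its fixed point. We write
\[
S=I-T,\qquad \kappa=\frac1{1-r^2}.
\]

\begin{defn}[Block KM iteration]
Given a step size $\eta>0$, a point $x^0$, and block indices $i(0),i(1),\ldots$, let
\begin{equation}\label{eq:KM}
x^{k+1}=x^k-\eta P_{i(k)}Sx^k .
\end{equation}
\end{defn}

This is ARock with all delays equal to zero, a case that both delay models of \cite{HY} allow. So a lower bound for \eqref{eq:KM} limits any extension of their theorems to other block rules.

\begin{rem}[Conventions]
Superscripts on vectors and random variables denote time. We translate so that $x^*=0$, which makes an affine $T$ linear. Our examples use complex coordinates, each of which stands for two real ones, and $\im=\sqrt{-1}$.
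\end{rem}

\subsection{Setup}

\subsubsection{Block rules}

\begin{asmp}[Stationary ergodic rule]\label{asmp}
We have $m\geq2$. The sequence $(i(k))_{k\geq0}$ is a stationary ergodic process with values in $[m]$, whose law does not depend on $T$ or $x^0$. Every block has positive probability $p_i=\PP[i(0)=i]$.
\end{asmp}

We call the rule IID if the $i(k)$ are independent. The $p_i$ need not be equal.

\begin{defn}[Finite-state rule]
A finite-state rule is given by an automaton with finitely many states. From state $s$, it emits block $i$ and moves to state $s'$ with a probability that depends only on $(s,i,s')$. We require that the chain of states is irreducible and starts from its stationary distribution, and that each of the $m\geq2$ blocks is emitted with positive probability.
\end{defn}

Finite-state rules satisfy Assumption \ref{asmp}. They include irreducible Markov chains on $[m]$. They also include cyclic order and random reshuffling, started at a uniformly random position of the first sweep.

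\subsubsection{Complexity}

\begin{defn}[Worst-case epoch complexity]\label{def:I}
Fix a rule, $r\in(0,1)$ and $\eps\in(0,1/2]$. Let $k_0$ be the least integer for which some $\eta>0$ guarantees
\[
\EE\n{x^k-x^*}^2\leq\eps\n{x^0-x^*}^2\qquad\text{for all }k\geq k_0,
\]
for every $\HH$, every affine $r$-Lipschitz $T$, and every $x^0$. We set $I(\eps)=k_0/m$, and $I(\eps)=\infty$ if there is no such integer.
\end{defn}

The step size may thus be tuned to the rule, to $r$ and to $\eps$, but not to the individual operator. Lower bounds on $I(\eps)$ also hold for the larger class of all $r$-Lipschitz operators.

\subsection{Structure of the paper}

Section \ref{sec:results} states the results and compares them with earlier work. Section \ref{sec:general} proves the characterization of IID rules. Section \ref{sec:finite} proves the classification of finite-state rules. The appendix contains the IID bound and the examples.

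\section{New results}\label{sec:results}

We take the three points of Section \ref{ssec:main} in turn.

\subsection{Iteration complexity for IID rules}

The benchmark is the following known bound; see \cite[Section 2.3]{HY} for uniform probabilities and \cite{CP2} for general ones. Appendix \ref{app:iid} gives the short proof.

\begin{prop}[IID rules]\label{prop:iid}
Let the rule be IID, $p_{\min}=\min_ip_i>0$, and $\eta=1$. For every $r$-Lipschitz $T$,
\[
\EE\n{x^k-x^*}^2\leq p_{\min}^{-1}\,(1-p_{\min}/\kappa)^k\,\n{x^0-x^*}^2 .
\]
In particular, $I(\eps)=\cO(\kappa\ln(1/\eps))$.
\end{prop}

\subsection{Iteration complexity for dependent rules}

Our main result is the converse.

\begin{thm}[Only IID rules have a safe step size]\label{thm:main}
Let Assumption \ref{asmp} hold, and suppose that the rule is not IID. For every $\eta>0$ there are a finite-dimensional space $\HH=\HH_1\times\cdots\times\HH_m$, a linear operator $T$ with $\n T<1$, and a point $x^0$, such that
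\begin{equation}\label{eq:diverge}
\liminf_{k\to\infty}\frac1k\ln\n{x^k}>0\qquad\text{almost surely.}
\end{equation}
Moreover, uniformly in $\eps\in(0,1/2]$,
\[
\frac{I(\eps)}{\kappa\ln(1/\eps)}\to\infty\qquad\text{as }\kappa\to\infty .
\]
\end{thm}

No mixing condition is assumed, and the gaps between updates of a block may be unbounded. The operator is deterministic. It depends on $\eta$ and on the law of the block sequence, but not on the blocks that are actually drawn.

\subsection{Exact exponents for finite-state rules}

Section \ref{ssec:order} attaches to each finite-state rule an \textbf{order} $t\in\{1,2,\ldots,\infty\}$, which is computed from expected subsequence counts.

\begin{thm}[Classification of finite-state rules]\label{thm:finite}
A finite-state rule has infinite order if and only if it is IID. If it has finite order $t$, then there are $c,C,\kappa_0>0$, depending only on the rule, such that its complexity on affine contractions satisfies
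\[
c\,\kappa^{1+\frac1{2t}}\ln(1/\eps)\;\leq\; I(\eps)\;\leq\; C\,\kappa^{1+\frac1{2t}}\ln(1/\eps)
\]
for all $\kappa\geq\kappa_0$ and $\eps\in(0,1/2]$. The upper bound is attained with $\eta$ proportional to $\kappa^{-1/(2t)}$.
\end{thm}

To realize every order, we use the \textbf{checksum rule} with parameter $t$. It runs in independent rounds of length $t+1$. In each round it draws $t$ blocks independently and uniformly, and then takes the block that makes the sum of the $t+1$ indices divisible by $m$. It starts at a uniformly random position of the first round.

\begin{prop}[Examples]\label{prop:examples}
Let $m\geq2$. Cyclic order, random reshuffling, and every irreducible Markov chain on $[m]$ that is not IID have order $1$. For each $t\geq1$, the checksum rule with parameter $t$ has order $t$.
\end{prop}

This is proven in Appendix \ref{app:examples}. The checksum rules show that Theorem \ref{thm:main} cannot be strengthened, on affine contractions, to a bound $\kappa^{1+a}$ with a single $a>0$ for all rules.

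\begin{rem}[Scope]
We keep $m$ and the rule fixed, and make no claim about the limit $m\to\infty$ with $r$ fixed. Variable step sizes and rules that inspect the iterates are not covered. Our examples contain a rotation, so they give no lower bound for the special case of gradient descent. Finally, the upper bound in Theorem \ref{thm:finite} uses the adjoint of $T$, and we do not prove it for nonlinear operators.
\end{rem}

\subsection{Related work}

Block fixed-point iterations with independent sampling are analyzed in \cite{CP1,CP2}, and their asynchronous versions in \cite{ARock,HY,FJ}. In these works independence is a sufficient condition. We know of no earlier result showing that it is necessary.

The closest work on dependent rules is by Chow, Wu and Yin \cite{CWY}, who allow any order that visits each block once per epoch. They prove convergence for nonexpansive operators with diminishing step sizes. When $S$ is quasi-$\mu$-strongly monotone, they use a fixed step $\eta$ of order $\mu/m$ and obtain the factor $1-\eta\mu^2/2$ per epoch. With $\mu=1-r$, this gives $\cO(m\kappa^3\ln(1/\eps))$ epochs, for nonlinear operators as well. Theorem \ref{thm:finite} gives the exact power of $\kappa$ in the affine case, for every finite-state rule.

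Smooth minimization behaves differently, because a short block step decreases the objective in any order. Sun, Sun, Xu and Yin \cite{SSXY} show that Markov chain block gradient descent converges with the usual step size. By Theorem \ref{thm:main}, this does not extend to general contractions. The worst-case gap between cyclic and random coordinate descent \cite{SY}, and its removal by reshuffling on that example \cite{LW}, concern the dependence on the number of blocks.

Several ideas below have precedents. Paeng, Park and Ryu \cite{PPR} show that, for IID blocks with equal probabilities and an averaged operator without a fixed point, the iterates drift along the infimal displacement vector. Our examples exploit a change in the direction of such a drift under dependent sampling. For monotone finite sums, Chae, Yun and Kim \cite{CYK} give divergence examples for shuffled extragradient methods and repair them by matching the expansion of an epoch to higher order. Our notion of order also ignores terms that can be absorbed in a change of norm, and in this it resembles Butcher's effective order \cite{Butcher}. Theorem \ref{thm:main} is similar in spirit to the theorem of Schnorr and Stimm \cite{SS} that a finite-state gambler can profit from any sequence that is not normal. Here the difficulty is that the gambler must be a linear contraction, applied one block at a time with an arbitrarily small step.

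\section{Analysis of Stationary Ergodic Rules}\label{sec:general}

Assumption \ref{asmp} holds throughout this section.

\begin{rem}[Strategy]
We place one complex number in each block. The operator pulls these numbers toward their mean and turns the mean through a small angle $\phi$. Making it a contraction costs only $\cO(\phi^2)$ in modulus per step. Since the blocks move one at a time, they differ from each other by relative amounts of order $\phi$, and these differences carry information about past block choices. We pass this information through a chain of extra coordinates and feed it back. If it is correlated with future block choices, the modulus gains an amount of order $\phi$ per step, which exceeds the loss. The main task is to show that such chains detect every kind of dependence.
\end{rem}

\subsection{Preliminary results}

We say that $\eta$ \textbf{fails at $r$} if some linear $T$ with $\n T\leq r$ and some $x^0\neq0$ give $\limsup_k\EE\n{x^k}^2\geq\n{x^0}^2$. Such a step size cannot be used in Definition \ref{def:I}.

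\begin{lem}[From step sizes to complexity]\label{lem:steps}
Let $0<\eta_0\leq1$.
\begin{enumerate}
\item[(a)] If $\eta_0$ fails at $r_0$, then every $\eta\geq\eta_0$ fails at every $r\geq1-\eta_0(1-r_0)/2$.
\item[(b)] If $\kappa\geq2$ and every $\eta\geq\eta_0$ fails at $r$, then $I(\eps)\geq\kappa\ln(1/\eps)/(4\eta_0)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $\eta\geq2$ take $T=0$. For $\eta_0\leq\eta<2$, let $T$ be an operator on which $\eta_0$ fails, and set $T'=(1-\eta_0/\eta)I+(\eta_0/\eta)T$. Then $\n{T'}\leq1-\eta_0(1-r_0)/2$, and step $\eta$ on $T'$ gives the same iterates as step $\eta_0$ on $T$.

(b) Let $\eta<\eta_0$. Take $T=rI$ and a point $x^0$ whose blocks have equal norms. By the inequality of arithmetic and geometric means, every block sequence gives
\[
\n{x^k}^2/\n{x^0}^2\geq(1-\eta(1-r))^{2k/m}\geq(1-\eta/\kappa)^{2k/m}\geq e^{-4\eta_0k/(\kappa m)}.\qedhere
\]
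\end{proof}

Until Section \ref{ssec:proof1}, fix $\eta\in(0,1]$. For $u\in\CC^m$, let $\bar u$ be the \emph{mean} of its entries, and let $\osc(u)=\max_{j,l}|u_j-u_l|$. Let $\one$ be the all-ones vector. Define row-stochastic matrices $A_i$ by
\[
A_iu=u+\eta(\bar u-u_i)e_i .
\]

\begin{lem}[Averaging in any order]\label{lem:avg}
The following hold for every block sequence.
\begin{enumerate}
\item[(a)] If $u^0=0$ and $u^{l+1}=A_{i(l)}u^l+\eta\omega^le_{i(l)}$ with $|\omega^l|\leq\beta$ for $l<k$, then $\osc(u^k)\leq(m+1)\beta$.
\item[(b)] If $A$ is a product of the matrices $A_i$ in which every index occurs, then $\osc(Au)\leq\osc(u)/(1+\eta/m)$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\osc(u)=\max_{|z|=1}\osc(\Real(zu))$, we may assume that all data are real. For real $u$,
\[
\min u+\osc(u)/m\leq\bar u\leq\max u-\osc(u)/m .
\]

(a) The new entry is a convex combination of $u_i$ and $\bar u+\omega$. If $\osc(u)\geq m\beta$, it lies in $[\min u,\max u]$, and the oscillation does not grow. Otherwise it lies within $\beta$ of this interval, and the new oscillation is at most $(m+1)\beta$.

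(b) Let $s=\osc(Au)$. Along the product the maximum never increases and the minimum never decreases, so every intermediate vector has oscillation at least $s$. Each entry that is written is therefore at most $\max u-\eta s/m$. All entries get written, so $s\leq\osc(u)-\eta s/m$.
\end{proof}

We also use two evident properties of the scalar recursion
\begin{equation}\label{eq:filter}
Y^{k+1}=Y^k+\eta\,1_{\{i(k)=b\}}(X^k-Y^k).
\end{equation}
If $Y^0=0$, then $|Y^k|\leq\max_{l<k}|X^l|$. If $X^k\to0$ and block $b$ occurs infinitely often, then $Y^k\to0$ from any start.

\subsection{Signals and weights}

Extend $(i(k))$ to a stationary ergodic process indexed by $\mathbb Z$, with shift $\theta$. Almost surely, every block occurs infinitely often in both directions. For a random variable $X$, write $X^k=X\circ\theta^k$ and $\Delta X=X^1-X^0$. For a block $b$ or a set of blocks $B$, write $1_b$ and $1_B$ for the indicators of $i(0)=b$ and $i(0)\in B$.

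Consider the recursion
\begin{equation}\label{eq:U}
U^{k+1}=A_{i(k)}U^k+\eta e_{i(k)} .
\end{equation}
Start it from $0$ at time $-N$. By Lemma \ref{lem:avg}, the centered vector $U^k-\bar U^k\one$ has entries bounded by $m+1$ and converges as $N\to\infty$. The limit $\xi^k$ is a stationary process. From \eqref{eq:U},
\begin{equation}\label{eq:delta}
\Delta\xi_b=\delta_b-\bar\delta,\qquad\text{where}\quad\delta_b=\eta\,1_b\,(1-\xi_b),\quad\bar\delta=\frac1m\sum_b\delta_b .
\end{equation}
We claim that
\begin{equation}\label{eq:speed}
\EE\bar\delta>0 .
\end{equation}
Indeed, $U^k=\xi^k+(\bar\delta^0+\cdots+\bar\delta^{k-1})\one$ solves \eqref{eq:U} for $k\geq0$. For any real solution, $\min U^k-\min U^0$ is nonnegative, and it is at least $\eta$ once every block has occurred. For this solution its expectation is $k\,\EE\bar\delta$, which proves \eqref{eq:speed}.

Let $D_bX$ be the value of $X$ at the last update of block $b$:
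\[
D_bX=X^{\sigma},\qquad\sigma=\max\{l<0:i(l)=b\}.
\]
This operator has norm at most $1$ on $L^\infty$. For bounded $X$, a stationary solution of \eqref{eq:filter} is $Y=F_bX$, where
\[
F_b=\eta D_b\big(I-(1-\eta)D_b\big)^{-1}.
\]

\begin{defn}[Signal]
A signal is a random variable of the form
\[
\Psi=2^{-n}F_{w_n}\cdots F_{w_1}\xi_c,\qquad n\geq0,\quad c,w_1,\ldots,w_n\in[m].
\]
\end{defn}

Signals depend on the past. We pair them with weights that depend on the future. By Lemma \ref{lem:avg}(b) and the monotonicity of the maximum and minimum, each column of $A_{i(N)}\cdots A_{i(k)}$ converges to a constant vector as $N\to\infty$. So the product converges to $\one q^k$, where $q^k$ is a probability row vector. The process $q^k$ is stationary and satisfies $q^k=q^{k+1}A_{i(k)}$. In coordinates,
\begin{equation}\label{eq:q}
q_a^{k+1}-q_a^k=\eta\,q^{k+1}_{i(k)}\Big(1_{\{i(k)=a\}}-\frac1m\Big).
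\end{equation}

\subsection{A divergent operator}

\begin{prop}[Correlation causes divergence]\label{prop:div}
Suppose that $J=\EE[\Psi\,\Delta q_a]\neq0$ for some signal $\Psi$ and some block $a$. Then \eqref{eq:diverge} holds for some finite-dimensional linear $T$ with $\n T<1$ and some $x^0$.
\end{prop}

\begin{proof}
\emph{The operator.} Let $c,w_1,\ldots,w_n$ define $\Psi$. We use coordinates $x=(z,y)\in\CC^m\times\CC^n$, with $z_j$ in block $j$ and $y_s$ in block $w_s$. Abbreviate $y_0=z_c-\bar z$. For small $\phi,h>0$, put
\[
\lambda=\im\phi-\phi^2,\qquad\gamma=-\im hJ,
\]
and define $T(z,y)=(z',y')$ by
\[
z'=(1+\lambda)\bar z\,\one+\gamma y_n\Big(e_a-\frac1m\one\Big),\qquad y_s'=\frac12y_{s-1}\quad(1\leq s\leq n).
\]
The vector $(\one,0)$ is an eigenvector with eigenvalue $1+\lambda$. Its orthogonal complement $\{\bar z=0\}$ is invariant. On that complement, for $|\gamma|\leq1/2$, we have $\n{Tx}^2\leq\frac14\sum_{s=0}^n|y_s|^2\leq\frac14\n x^2$. Hence
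\[
\n T^2=|1+\lambda|^2=1-\phi^2+\phi^4<1 .
\]
We start from $x^0=(\one,0)$.

\emph{The first-order dynamics.} Let $U$ solve \eqref{eq:U} with $U^0=0$. Put $Y_0^k=U_c^k-\bar U^k$. For $1\leq s\leq n$, let $Y_s$ solve \eqref{eq:filter} with $b=w_s$, input $Y_{s-1}/2$, and $Y_s^0=0$. Lemma \ref{lem:avg} and the two properties of \eqref{eq:filter} give
\begin{equation}\label{eq:ref}
\osc(U^k)\leq m+1,\qquad|Y_s^k|\leq m+1,\qquad Y_n^k-\Psi^k\to0\quad\text{almost surely}.
\end{equation}

We show by induction that the iterates can be written as
\[
z_j^k=\exp(\lambda u_j^k),\qquad y_s^k=\lambda z_{w_s}^k\tilde y_s^k\quad(1\leq s\leq n),
\]
where $\osc(u^k)\leq2(m+1)$ and $|\tilde y_s^k|\leq2(m+1)$. Set $\tilde y_0^k=u_c^k-\bar u^k$. At time $0$, take $u^0=0$ and $\tilde y^0=0$. The purpose of this normalization is that $u_j$ and $\tilde y_s$, $s\geq1$, change only when their own block is updated. In the rest of the proof, implied constants depend only on $m$ and $n$.

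At any time at which the bounds hold, we have for all $i\in[m]$ and $0\leq s\leq n$
\[
\frac{\bar z}{z_i}=1+\lambda(\bar u-u_i)+\cO(\phi^2),\qquad\frac{y_s}{z_i}=\lambda\big(\tilde y_s+\cO(\phi)\big).
\]
An update of block $i$ therefore multiplies $z_i$ by $1+\eta\lambda(1+\bar u-u_i+\cO(\phi+|\gamma|))$. Taking the principal logarithm of this factor, and dividing the new $y_s$ by $\lambda$ times the new $z_i$, we obtain the new values
\begin{align*}
u_i^+&=u_i+\eta\big(\bar u-u_i+1+\cO(\phi+|\gamma|)\big),\\
\tilde y_s^+&=\tilde y_s+\eta\big(\tfrac12\tilde y_{s-1}-\tilde y_s+\cO(\phi)\big)\qquad\text{if }w_s=i .
\end{align*}
Suppose that the bounds hold up to time $k$. Apply Lemma \ref{lem:avg}(a) to $u-U$, and then the first property of \eqref{eq:filter} to $\tilde y_s-Y_s$ for $s=1,\ldots,n$ in turn. This gives
\begin{equation}\label{eq:track}
\osc(u^l-U^l)+\max_{0\leq s\leq n}|\tilde y_s^l-Y_s^l|=\cO(\phi+|\gamma|)\qquad(l\leq k+1),
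\end{equation}
with a constant independent of $k$. If $\phi+|\gamma|$ is small, \eqref{eq:ref} and \eqref{eq:track} give the bounds at time $k+1$. So the induction closes, and \eqref{eq:track} holds at all times.

\emph{The growth.} Let $\alpha^k=q^kz^k$. This is a convex combination of the $z_j^k$, so $|\alpha^k|\leq\n{x^k}$ and $\alpha^k/z_j^k=1+\cO(\phi)$. From $q^k=q^{k+1}A_{i(k)}$ and \eqref{eq:q},
\[
\alpha^{k+1}-\alpha^k=q^{k+1}\big(z^{k+1}-A_{i(k)}z^k\big)
=\eta q_{i(k)}^{k+1}\lambda\bar z^k+\gamma y_n^k\,(q_a^{k+1}-q_a^k).
\]
Dividing by $\alpha^k$ and using \eqref{eq:track},
\[
\frac{\alpha^{k+1}}{\alpha^k}=1+\eta q_{i(k)}^{k+1}\lambda+\gamma\lambda Y_n^k\,(q_a^{k+1}-q_a^k)+\cO(\phi^2+\phi|\gamma|^2).
\]
This ratio is $1+\cO(\phi)$. Also $\Real\lambda=-\phi^2$ and $\Real(\gamma\lambda)=hJ\phi$, while $q$ and $Y$ are real. Hence, for some $C=C(m,n)$,
\[
\ln\Big|\frac{\alpha^{k+1}}{\alpha^k}\Big|\geq hJ\phi\,Y_n^k\,(q_a^{k+1}-q_a^k)-C(\phi^2+\phi h^2J^2).
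\]
By \eqref{eq:ref} and Birkhoff's ergodic theorem, almost surely
\[
\liminf_{k\to\infty}\frac1k\ln|\alpha^k|\geq\phi\,\big(hJ^2-Ch^2J^2-C\phi\big).
\]
The right side is positive if we choose first $h$ and then $\phi$ small enough.
\end{proof}

\subsection{Recovering the past}

It remains to find a signal with $J\neq0$. Signals are linear filters of $\xi$, whereas dependence may show only in a product of many indicators. The next lemma produces these products from linear operations.

For nonempty $B\subseteq[m]$ and $f\in L^1$, define
\[
L_Bf=1_B\sum_{l=\sigma}^{-1}f^l,\qquad\sigma=\max\{l<0:i(l)\in B\},
\]
and write $L_b=L_{\{b\}}$. If we regard $f^l$ as a signed mass placed at time $l$, then $L_B$ moves each mass to the first strictly later time at which a block of $B$ is chosen. Let $\tau=\min\{l>0:i(l)\in B\}$. Then $L_Bf=\sum_{j\geq1}(f1_{\{\tau=j\}})\circ\theta^{-j}$, so stationarity gives
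\[
\EE L_Bf=\EE f,\qquad\n{L_Bf}_{L^1}\leq\n f_{L^1}.
\]
The definitions also give, for bounded $X$,
\begin{equation}\label{eq:LD}
L_b\Delta X=1_b\,(X-D_bX)=\Delta D_bX,\qquad L_b(1_bX)=1_bX-\Delta D_bX .
\end{equation}

We use two standard facts \cite{Petersen}. The averages of an integrable function along an ergodic measure-preserving map converge in $L^1$ to its mean. The first-return map of an invertible ergodic measure-preserving map to a set of positive probability is invertible, preserves the conditional probability, and is ergodic.

\begin{lem}[Generation lemma]\label{lem:gen}
Let $\cD$ be a closed subspace of $L^1$ that is invariant under $L_1,\ldots,L_m$ and contains some $f_*$ with $\EE f_*\neq0$. Then $\cD$ contains every function of finitely many of $i(0),i(-1),i(-2),\ldots$
\end{lem}

\begin{proof}
We prove by induction on $|B|$ that $f\mapsto1_aL_Bf$ maps $\cD$ into itself whenever $a\in B$. For $|B|=1$ this is the hypothesis. Let $B'=B\setminus\{a\}$ be nonempty. By induction, $L_{B'}=\sum_{b\in B'}1_bL_{B'}$ preserves $\cD$, and hence so does $\Lambda=L_aL_{B'}$.

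Take $f\in\cD$. Let $g=1_aL_Bf$ be the mass that meets $a$ before $B'$, and let $g'=1_{B'}L_Bf$ be the rest. Then
\[
L_af=g+L_ag',\qquad L_{B'}f=g'+L_{B'}g .
\]
Eliminating $g'$ gives $g-\Lambda g=L_af-\Lambda f\in\cD$. Applying powers of $\Lambda$ and summing,
\begin{equation}\label{eq:tele}
g-\Lambda^jg\in\cD\qquad\text{for all }j\geq1 .
\end{equation}

Let $\Gamma$ be the event that $i(0)=a$ and that the last earlier choice from $B$ lies in $B'$. It has positive probability, because $a$ and $B'$ both occur infinitely often. The operator $\Lambda$ moves every mass to a time at which $\Gamma$ occurs. It moves a mass at such a time to the next such time. Thus $\Lambda$ maps $L^1$ into $L^1(\Gamma)$, and there it acts by composition with the inverse of the first-return map. Since $\Lambda$ preserves expectations, the two facts above give
\[
\frac1N\sum_{j=1}^N\Lambda^jf'\to\frac{\EE f'}{\PP[\Gamma]}\,1_\Gamma\quad\text{in }L^1,\qquad\text{for every }f'\in L^1,
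\]
where $1_\Gamma$ is the indicator of $\Gamma$. With $f'=f_*$, we get $1_\Gamma\in\cD$. With $f'=g$, averaging \eqref{eq:tele} then gives $g\in\cD$. This completes the induction.

For $B=[m]$ we have $L_Bf=f\circ\theta^{-1}$. So $\cD$ is invariant under this shift, and averaging the shifts of $f_*$ shows that $1\in\cD$. Applying the maps $f\mapsto1_a\cdot(f\circ\theta^{-1})$ repeatedly to $1$ yields the indicator of every finite pattern that ends at time $0$.
\end{proof}

\begin{prop}[No correlation implies independence]\label{prop:rigid}
If $\EE[\Psi\,\Delta q_a]=0$ for every signal $\Psi$ and every block $a$, then the rule is IID.
\end{prop}

\begin{proof}
Let $\cV$ be the closed real span of the signals in $L^\infty$. It is invariant under each $F_b$. We first show that it is invariant under each $D_b$. Put
\[
W=\eta I+(1-\eta)F_b=\eta\big(I-(1-\eta)D_b\big)^{-1}.
\]
The spectrum of $D_b$ lies in the closed unit disc, and for $|z|\leq1$
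\[
\Big|1-\frac{\eta}{1-(1-\eta)z}\Big|=\frac{(1-\eta)\,|1-z|}{|1-(1-\eta)z|}<1 .
\]
So $I-W$ has spectral radius less than $1$. Therefore $D_b=F_bW^{-1}=F_b\sum_{j\geq0}(I-W)^j$ is a norm limit of polynomials in $F_b$, and it preserves $\cV$.

Let $\cD_0$ be the closure of $\Delta\cV$ in $L^1$, and let $\cD=\cD_0+\RR\bar\delta$, which is also closed. By \eqref{eq:LD}, each $L_b$ preserves $\cD_0$. By \eqref{eq:delta} and \eqref{eq:LD},
\[
\delta_b-\bar\delta=\Delta\xi_b\in\cD_0,\qquad L_b\delta_b-\delta_b=\eta\,\Delta D_b\xi_b\in\cD_0 .
\]
So each $L_b$ preserves $\cD$. By \eqref{eq:speed}, Lemma \ref{lem:gen} applies with $f_*=\bar\delta$. Elements of $\cD_0$ have mean zero and $\bar\delta$ does not, so $\cD_0$ is exactly the set of mean-zero elements of $\cD$. It follows that $f-\EE f\in\cD_0$ for every function $f$ of finitely many of $i(0),i(-1),\ldots$

For $X\in\cV$, stationarity and the hypothesis give
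\[
\EE[q_a^1\,\Delta X]=\EE[\Delta(q_aX)]-\EE[X\,\Delta q_a]=0 .
\]
Since $q^1$ is bounded, $\EE[q^1f]=0$ for all $f\in\cD_0$. Writing $\rho=\EE q^0$, we conclude that
\[
\EE[q^1\mid i(l),\,l\leq0]=\rho,\qquad\text{and by stationarity}\qquad\EE[q^0\mid i(l),\,l<0]=\rho .
\]
Let $\pi_a=\PP[i(0)=a\mid i(l),\,l<0]$. Condition \eqref{eq:q}, with $k=0$, on $(i(l))_{l<0}$. The two identities above give
\[
\pi_a\rho_a=\frac1m\sum_j\pi_j\rho_j\qquad\text{for every }a .
\]
Taking expectations shows that $p_a\rho_a$ does not depend on $a$. As $\rho$ is a probability vector and all $p_a$ are positive, all $\rho_a$ are positive. Hence $\pi_a=\rho_a^{-1}/\sum_j\rho_j^{-1}$ almost surely. The conditional law of the next block does not depend on the past, so the rule is IID.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{ssec:proof1}

\begin{proof}
For $\eta\in(0,1]$, Propositions \ref{prop:rigid} and \ref{prop:div} give \eqref{eq:diverge}. For $\eta>1$, take the operator $T$ constructed for step size $1$ and replace it by $(1-1/\eta)I+T/\eta$. This is a contraction, and it produces the same iterates.

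Now fix any $\eta_0\in(0,1]$. By \eqref{eq:diverge} and Fatou's lemma, $\eta_0$ fails at some $r_0<1$. By Lemma \ref{lem:steps}, $I(\eps)\geq\kappa\ln(1/\eps)/(4\eta_0)$ for all sufficiently large $\kappa$ and all $\eps\in(0,1/2]$. Since $\eta_0$ is arbitrary, the second claim follows.
\end{proof}

\section{Finite-State Rules}\label{sec:finite}

Fix a finite-state rule. In this section $T$ is linear, and $c,C$ denote positive constants that depend only on the rule and may change from line to line.

\subsection{Starting point}\label{ssec:order}

Choose a base state of the automaton, and let $\tau_0<\tau_1<\cdots$ be the times $k\geq0$ at which it is in that state just before emitting $i(k)$. The words $(i(\tau_n),\ldots,i(\tau_{n+1}-1))$ are IID, and we call them \textbf{rounds}. The length $\ell$ of a round and the time $\tau_0$ have exponential tails.

Let $Z=\eta S$, so that $\n Z\leq2\eta$. For $w=(w_0,\ldots,w_d)\in[m]^{d+1}$, define a monomial of degree $d$ by
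\[
Z_w=P_{w_d}ZP_{w_{d-1}}\cdots ZP_{w_0}.
\]
Let $\nu(w)$ be the expected number of occurrences of $w$ in a round as a subsequence, not necessarily a consecutive one. A round maps $x$ to $Mx$, where $M$ is a product of $\ell$ factors $I-P_iZ$. Expanding the product gives
\begin{equation}\label{eq:K}
\EE M=I-K(Z)Z,\qquad K(Z)=\sum_{d\geq0}(-1)^d\sum_{w\in[m]^{d+1}}\nu(w)Z_w .
\end{equation}
The sum of the $\nu(w)$ in degree $d$ is $\EE\binom{\ell}{d+1}\leq C^{d+1}$, so the series converges for small $\eta$. By irreducibility, $\nu(i)>0$ for every block $i$, so its constant term $\sum_i\nu(i)P_i$ is invertible.

A product of two monomials is either zero or a monomial, and degrees add. We may therefore invert $K$ by a formal Neumann series:
\[
G(Z)=K(Z)^{-1}=\sum_{d\geq0}G_d(Z),\qquad G_d(Z)=\sum_{w\in[m]^{d+1}}g(w)Z_w .
\]
The coefficients $g(w)$ are real and do not depend on $Z$. Majorizing the Neumann series by a scalar one gives $\sum_{w\in[m]^{d+1}}|g(w)|\leq C^{d+1}$. The first terms are
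\begin{equation}\label{eq:g1}
G_0=\sum_i\frac{P_i}{\nu(i)},\qquad g(j,i)=\frac{\nu(j,i)}{\nu(j)\nu(i)} .
\end{equation}

\begin{defn}[Order]
Degree $d\geq1$ \textbf{splits} if
\begin{equation}\label{eq:mixed}
g(b,w,a)-g(b',w,a)-g(b,w,a')+g(b',w,a')=0
\end{equation}
for all blocks $a,a',b,b'$ and all $w\in[m]^{d-1}$. The order $t$ is the least degree that does not split, and $t=\infty$ if all degrees split.
\end{defn}

We prove Theorem \ref{thm:finite} for each choice of automaton and base state. It then follows that $t$ does not depend on this choice.

If degree $d$ splits, then $g(b,w,a)=g(b,w,1)+\big(g(1,w,a)-g(1,w,1)\big)$. The first term does not involve $a$, and the second does not involve $b$. Summing over the missing index and using $\sum_iP_i=I$, we obtain
\begin{equation}\label{eq:split}
G_d(Z)=ZX_d+X_d'Z,\qquad\n{X_d}+\n{X_d'}\leq C^d\n Z^{d-1}.
\end{equation}

\subsection{Linear convergence}

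The terms in \eqref{eq:split} can be absorbed by a small correction to a quadratic Lyapunov function.

\begin{prop}[Safe step sizes]\label{prop:upper}
There is $c_0>0$, depending only on the rule, with the following property. Let $\eta=c_0\kappa^{-1/(2t)}$, where this means $\eta=c_0$ if $t=\infty$. Then for every linear $T$ with $\n T\leq r$,
\[
\EE\n{x^k}^2\leq Ce^{-c\eta k/\kappa}\n{x^0}^2 .
\]
\end{prop}

\begin{proof}
Expanding $\n{Tx}^2\leq r^2\n x^2$ and $\n{T^*x}^2\leq r^2\n x^2$ gives
\begin{equation}\label{eq:coco}
2\dotp{x,Sx}\geq\max\{\n{Sx}^2,\n{S^*x}^2\}+\n x^2/\kappa .
\end{equation}
In particular, $\n x\n{Sx}\leq\sqrt\kappa\,\dotp{x,Sx}$. By \eqref{eq:split}, for small $\eta$,
\[
G(Z)=G_0+ZX+X'Z+R,\qquad\n X+\n{X'}\leq C,\quad\n R\leq C\eta^t .
\]
If $t=\infty$ then $R=0$, and all terms containing $\eta^t$ below are absent. Define
\[
Q=G_0+X'Z+(X'Z)^*,\qquad V(x)=\dotp{x,Qx}.
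\]
The operator $Q$ is self-adjoint, and $c\n x^2\leq V(x)\leq C\n x^2$ for small $\eta$. Since $Q=G-ZX+Z^*X'^*-R$ and $GK=I$,
\begin{align*}
\dotp{x,QKZx}&=\dotp{x,Zx}-\dotp{Z^*x,XKZx}+\dotp{Zx,X'^*KZx}-\dotp{x,RKZx}\\
\text{(by \eqref{eq:coco})}\quad&\geq\eta\,\dotp{x,Sx}\big(1-C\eta-C\eta^t\sqrt\kappa\big).
\end{align*}
Telescoping the product $M$ gives $\n{Mx-x}\leq\ell(1+2\eta)^\ell\n{Zx}$. Thus $\EE V(Mx-x)\leq C\eta^2\dotp{x,Sx}$. We have $\eta^t\sqrt\kappa=c_0^t$, so for small $c_0$
\begin{align*}
\EE V(Mx)&=V(x)-2\dotp{x,QKZx}+\EE V(Mx-x)\\
&\leq V(x)-\eta\dotp{x,Sx}\leq(1-c\eta/\kappa)V(x).
\end{align*}

It remains to pass from rounds to iterations. For small $\beta>0$,
\[
\EE\big[(e^{\beta\ell}-1)V(Mx)\big]\leq C\beta\,\EE\big[\ell e^{\beta\ell}(1+2\eta)^{2\ell}\big]V(x)\leq C\beta V(x).
\]
Let $\beta$ be a sufficiently small constant multiple of $\eta/\kappa$. Then $e^{\beta\tau_n}V(x^{\tau_n})$ is a nonnegative supermartingale. Its initial expectation is at most $C\n{x^0}^2$, because $\tau_0$ has an exponential tail. Let $\tau$ be the first of the times $\tau_n$ that is at least $k$. Optional stopping gives $\EE V(x^\tau)\leq Ce^{-\beta k}\n{x^0}^2$.

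Given the history up to time $k$, with probability at least $c$ the difference $\tau-k$ is at most the number of states. Each step multiplies the norm by at least $1-2\eta\geq1/2$. Hence $\EE V(x^\tau)\geq c\,\EE\n{x^k}^2$, which completes the proof.
\end{proof}

\subsection{Divergence}

\begin{prop}[Unsafe step sizes]\label{prop:lower}
Let $t<\infty$. There are $\eta_1,c_1\in(0,1)$, depending only on the rule, such that if $0<\eta\leq\eta_1$ and $0<\phi\leq c_1\eta^t$, then $\eta$ fails at every $r$ with $r^2\geq1-\phi^2+\phi^4$.
\end{prop}

\begin{proof}
Choose $a,a',b,b'$ and $w=(w_1,\ldots,w_{t-1})$ for which the left side of \eqref{eq:mixed} is a nonzero number $\chi$. Take a complex space with orthonormal basis $e_1,\ldots,e_m,f_1,\ldots,f_{t-1}$, with $e_i$ in block $i$ and $f_s$ in block $w_s$. Put
\[
v=\sum_ie_i,\qquad\Pi=\frac{vv^*}m,\qquad f_0=e_b-e_{b'},\qquad f_t=e_a-e_{a'},\qquad N=\sum_{s=1}^tf_sf_{s-1}^* .
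\]
Then $Nv=N^*v=0$. For $u\in[m]^{t+1}$, the monomial $N_u$ satisfies
\[
v^*N_uv=(f_0^*e_{u_0})\;1_{\{(u_1,\ldots,u_{t-1})=w\}}\;(e_{u_t}^*f_t),
\]
so $v^*G_t(N)v=\chi$.

Let $S_0=I-\Pi+\gamma N$ with $\gamma\in\CC$. Then $v^*G_t(S_0)v$ is a polynomial in $\gamma$ of degree $t$, with leading coefficient $\chi$. A nonconstant polynomial is an open map, so we can fix $\gamma$ with $\n{\gamma N}\leq1/2$ for which this value is not real. The kernels of $S_0$ and $S_0^*$ are both spanned by $v$. By \eqref{eq:split}, $v^*G_d(S_0)v=0$ for $1\leq d<t$. Hence
\begin{equation}\label{eq:psi}
\psi(\eta):=\frac1m\,v^*G(\eta S_0)v=\psi_0+\psi_t\eta^t+\cO(\eta^{t+1}),\qquad\psi_0>0,\quad\Imag\psi_t\neq0 .
\end{equation}

For $\lambda\in\CC$, let $T=(1+\lambda)\Pi-\gamma N$, so that $S=S_0-\lambda\Pi$. The matrix $K(\eta S)S$ is analytic in $(\eta,\lambda)$ near $(0,0)$. At $\lambda=0$, its right and left kernels are spanned by $v$ and $v^*G(\eta S_0)$. Their pairing $m\psi(\eta)$ is nonzero, so $0$ is an algebraically simple eigenvalue. It continues to an analytic eigenvalue $\mu(\eta,\lambda)$ with $\mu(\eta,0)=0$. Since $S_0v=0$, the formula for the derivative of a simple eigenvalue gives
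\[
\partial_\lambda\mu(\eta,0)=\frac{-v^*G(\eta S_0)K(\eta S_0)\Pi v}{m\psi(\eta)}=-\frac1{\psi(\eta)} .
\]
By \eqref{eq:K}, $\EE M$ has the eigenvalue
\[
\zeta=1-\eta\mu=1+\eta\lambda/\psi(\eta)+\cO(\eta|\lambda|^2),
\]
where the error is uniform for small $\eta$.

Take $\lambda=\pm\im\phi-\phi^2$, with the sign of $\Imag\psi_t$. Then $\n T^2=1-\phi^2+\phi^4$. By \eqref{eq:psi}, for $\eta\leq\eta_1$ and $\phi\leq c_1\eta^t$ with $\eta_1,c_1$ small,
\[
\Real\zeta\geq1+\eta\phi\,(c\eta^t-C\phi)>1 .
\]

Let $x^0$ be a unit eigenvector for $\zeta$. Condition on the event $\tau_0=0$, which has positive probability. The rounds are independent, so $\EE x^{\tau_n}=\zeta^nx^0$. If $\EE\n{x^k}^2$ were bounded by some $B^2$, then two applications of the Cauchy--Schwarz inequality would give, for $n\geq1$,
\[
|\zeta|^n\leq\sum_{k\geq1}\EE\big[\n{x^k}1_{\{\tau_n=k\}}\big]\leq B\sum_{k\geq1}\PP[\tau_n=k]^{1/2}\leq B\Big(\EE\tau_n^2\sum_{k\geq1}k^{-2}\Big)^{1/2}\leq CBn .
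\]
This is impossible. So $\EE\n{x^k}^2$ is unbounded, and it remains so without the conditioning.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}

\begin{proof}
Let $t<\infty$. The upper bound follows from Proposition \ref{prop:upper}. For the lower bound, put $\phi=2/\sqrt\kappa$ and $\eta_0=(\phi/c_1)^{1/t}$. For large $\kappa$ we have $1-\phi^2+\phi^4\leq r^2$ and $\eta_0\leq\eta_1$. By Proposition \ref{prop:lower}, every $\eta\in[\eta_0,\eta_1]$ fails at $r$. The same proposition shows that $\eta_1$ fails at some fixed $r_0<1$. So by Lemma \ref{lem:steps}(a), every $\eta\geq\eta_1$ also fails at $r$ when $\kappa$ is large. Lemma \ref{lem:steps}(b) now gives
\[
I(\eps)\geq\frac{\kappa\ln(1/\eps)}{4\eta_0}\geq c\,\kappa^{1+\frac1{2t}}\ln(1/\eps).
\]
By Proposition \ref{prop:iid}, the rule is then not IID.

If $t=\infty$, Proposition \ref{prop:upper} gives one step size for which $\EE\n{x^k}^2\to0$ on every linear contraction. By Theorem \ref{thm:main} and Fatou's lemma, the rule is IID.
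\end{proof}

\begin{thebibliography}{99}

\bibitem{HY} R. Hannah and W. Yin, ``More iterations per second, same quality -- why asynchronous algorithms may drastically outperform traditional ones,'' arXiv:1708.05136, 2017.

\bibitem{ARock} Z. Peng, Y. Xu, M. Yan, and W. Yin, ``ARock: an algorithmic framework for asynchronous parallel coordinate updates,'' \emph{SIAM J. Sci. Comput.}, vol. 38, 2016.

\bibitem{FJ} H. R. Feyzmahdavian and M. Johansson, ``Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023. arXiv:2109.04522.

\bibitem{CP2} P. L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping II: mean-square and linear convergence,'' arXiv:1704.08083, 2017.

\bibitem{CP1} P. L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping,'' \emph{SIAM J. Optim.}, vol. 25, 2015.

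\bibitem{CWY} Y. T. Chow, T. Wu, and W. Yin, ``Cyclic coordinate update algorithms for fixed-point problems: analysis and applications,'' \emph{SIAM J. Sci. Comput.}, vol. 39, 2017. arXiv:1611.02456.

\bibitem{SSXY} T. Sun, Y. Sun, Y. Xu, and W. Yin, ``Markov chain block coordinate descent,'' arXiv:1811.08990, 2018.

\bibitem{SY} R. Sun and Y. Ye, ``Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version,'' \emph{Math. Program.}, vol. 185, 2021.

\bibitem{LW} C.-P. Lee and S. J. Wright, ``Random permutations fix a worst case for cyclic coordinate descent,'' \emph{IMA J. Numer. Anal.}, vol. 39, 2019.

\bibitem{PPR} J. Paeng, J. Park, and E. K. Ryu, ``Coordinate-update algorithms can efficiently detect infeasible optimization problems,'' arXiv:2305.12211, 2023.

\bibitem{CYK} J. Chae, C. Yun, and D. Kim, ``Stochastic extragradient with flip-flop shuffling \& anchoring: provable improvements,'' in \emph{Advances in Neural Information Processing Systems}, 2024.

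\bibitem{Butcher} J. C. Butcher, ``The effective order of Runge--Kutta methods,'' in \emph{Conference on the Numerical Solution of Differential Equations}, Lecture Notes in Mathematics 109, Springer, 1969.

\bibitem{SS} C. P. Schnorr and H. Stimm, ``Endliche Automaten und Zufallsfolgen,'' \emph{Acta Informatica}, vol. 1, 1972.

\bibitem{Petersen} K. Petersen, \emph{Ergodic Theory}. Cambridge University Press, 1983.

\end{thebibliography}

\appendix
\section{Auxiliary Results}

\subsection{IID rules}\label{app:iid}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
Let $V(x)=\sum_i\n{P_ix}^2/p_i$, so that $\n x^2\leq V(x)\leq\n x^2/p_{\min}$. With $\eta=1$, block $i$ of $x^k$ is replaced by block $i$ of $Tx^k$ with probability $p_i$. Hence
\[
\EE[V(x^{k+1})\mid x^k]=V(x^k)-\n{x^k}^2+\n{Tx^k}^2\leq V(x^k)-\n{x^k}^2/\kappa\leq(1-p_{\min}/\kappa)V(x^k).\qedhere
\]
\end{proof}

\subsection{Orders of the examples}\label{app:examples}

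\begin{proof}[Proof of Proposition \ref{prop:examples}]
\emph{Cyclic order and reshuffling.} Let the state be the part of the current sweep emitted so far, and let the base state be the empty word. Then $\nu(i)=1$, $\nu(i,i)=0$, and $\nu(1,2)+\nu(2,1)=1$. By \eqref{eq:g1},
\[
g(1,1)-g(2,1)-g(1,2)+g(2,2)=-1 .
\]
So degree $1$ does not split.

\emph{Markov chains.} Let $p(j,i)$ be the transition probabilities. Let the state be the last block emitted, with base state $1$. A round then ends with the first emission of block $1$. Let $H(j,i)$ be the expected number of emissions of $i$, starting from state $j$, up to and including the first emission of $1$. Then
\[
\nu(i)=H(1,i),\qquad H(j,1)=1,\qquad\nu(1,i)=0,\qquad\nu(j,i)=\nu(j)H(j,i)\quad(j\neq1).
\]
So $g(1,i)=0$, and $g(j,i)=H(j,i)/\nu(i)$ for $j\neq1$. Suppose that degree $1$ splits. Then $g(j,i)=g(j,1)=1$ for $j\neq1$, so $H(j,i)=\nu(i)$ for all $j$. Conditioning on the first emission gives
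\[
\nu(i)=p(j,i)+(1-p(j,1))\nu(i),\qquad\text{that is,}\qquad p(j,i)=p(j,1)\nu(i).
\]
All rows of the transition matrix are proportional to $\nu$. They are therefore equal, and the chain is IID.

\emph{Checksum rules.} Let the state be the part of the current round emitted so far, with the empty word as base state. Any $t$ positions of a round are independent and uniform. So in each degree $d<t$, the coefficient $\nu(w)$ does not depend on $w$, and the constant term of $K$ is $\frac{t+1}mI$. In degree $t$, we have $\nu(w)=m^{-t}$ if $m$ divides $w_0+\cdots+w_t$, and $\nu(w)=0$ otherwise.

Inverting $K$, we find that $g$ is constant in each degree $d<t$, so these degrees split. In degree $t$,
\[
g(w)=\text{constant}-(-1)^t\Big(\frac m{t+1}\Big)^2\nu(w).
\]
Choose $(b,w,a)$ with sum divisible by $m$, and let $b'=b+1$ and $a'=a-1$ modulo $m$. The alternating sum in \eqref{eq:mixed}, formed with $\nu$ in place of $g$, equals $2m^{-t}$. Hence degree $t$ does not split, and the order is $t$.
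\end{proof}

\end{document}
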